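# Distributed Online Convex Optimization with Long-Term Constraints: The Minimax Price of No Violation

Claude

*Autonomous unpublished manuscript*

**Abstract:** How much regret must a network of $N$ agents incur when long-term constraints (LTC) have to be satisfied strictly? We study this question for Lipschitz convex losses and constraints with a known Slater point. Each agent makes one first-order constraint query per round, and message size and dimension are unrestricted. The lower bounds assume that the condition number $\kappa$ of the constraints exceeds an absolute constant. Suppose that every agent holds a private constraint and that LTC is imposed on the maximum of the constraints. We prove that, on every known sequence of digraphs, the deterministic minimax regret is $\Theta(N\sqrt{C_1+\dots+C_T})$. Here $C_t$ is the time the network needs, from round $t$, to solve an offline feasibility problem to accuracy $\Theta(1/\kappa)$. Strict LTC thus acts as a feedback delay of $C_t$ rounds. On every fixed strongly connected digraph of diameter $D$, the rate is $\Theta(N\min\{T,\sqrt{\kappa(\kappa+D)T}\})$, and randomization does not improve it. An accelerated algorithm attains this rate. It evaluates constraints only at the points it plays, and each of its decisions satisfies the constraints of all agents.

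**Keywords:** distributed optimization; online optimization; long-term constraints; minimax regret

## 1. Introduction

In online convex optimization, a learner picks a point $x_t$ before a convex loss $f_t$ is revealed. It is judged by its regret against the best fixed point of a set $\mathcal X$. Projected gradient descent has regret $\mathcal O(\sqrt T)$ [1], but the projection is expensive when $\mathcal X=\{x: g(x)\le 0\}$ is complicated.

Mahdavi, Jin and Yang [2] proposed to use only values and subgradients of $g$, and to impose the *long-term constraint* (LTC) $\sum_t g(x_t)\le 0$. They obtained regret $\mathcal O(T^{3/4})$, which Jenatton et al. [3] lowered to $\mathcal O(T^{2/3})$. Hutchinson and Alizadeh [4] reached $\mathcal O(\sqrt T)$ with feasibility in every round, given a strictly feasible start. With a separation oracle, regret $\mathcal O(\kappa\sqrt T)$ and $\tilde{\mathcal O}(\sqrt{dT}+\kappa d)$ are attainable, where $\kappa$ is the asphericity of $\mathcal X$ [5,6]. Sharp lower bounds were recently proved for a different form of access, the linear optimization oracle [7,8].

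In distributed online optimization (DOO), nearly optimal regret is known for gossip algorithms that may project [9]. Yuan et al. [10] obtained sublinear regret and violation for a constraint known to all agents. Yi et al. [11] treated privately revealed, time-varying constraints, with regret and violation $\mathcal O(\sqrt T)$ under Slater's condition. Zhang and Yang [12] required the LTC to hold strictly. They proved regret $\mathcal O(T^{2/3})$ for commonly known constraints, and noted that the regret lower bound under this requirement is unknown.

In view of [4], the substance of that question is the factor in front of $\sqrt T$. This factor should reflect the conditioning of the constraints, the network, and who can evaluate which constraint. Consider data centers that choose a common workload allocation, where each site has an energy cap that only it can evaluate. Every change of allocation must then be reconciled with caps held elsewhere. We show that the time needed for this reconciliation determines the regret.

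Our contributions are as follows. They assume Lipschitz convex functions, a known Slater point with condition number $\kappa$, one constraint query per agent and round, and unrestricted messages. The lower bounds need $\kappa\ge 2^{10}$ and a sufficiently large dimension.

(1) If information crosses the network within $\tau$ rounds, an explicit algorithm has regret $\mathcal O(N\sqrt{\kappa(\kappa+\tau)T})$ and never violates a constraint (Theorem 1). It needs no weight matrices and allows any assignment of constraints to agents.

(2) We give black-box reductions in both directions between DOO with strict LTC and offline distributed feasibility (Theorem 2). When each agent has a private constraint, they determine the deterministic minimax regret up to an absolute constant on every known graph sequence. No connectivity assumption is needed. The answer has the form $\sqrt{\text{total delay}}$ familiar from delayed feedback [13,14].

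(3) With private constraints, the bound in (1) is optimal on every fixed strongly connected digraph, even among randomized algorithms (Theorem 3). This holds although all agents in the hard instance see the same losses.

Section 2 sets up the problem and Section 3 contains the results and proofs. Section 4 works out examples, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathcal P_{\mathcal K}$ is the projection onto $\mathcal K$, and $[a]_+=\max\{a,0\}$. The symbol $\nabla$ denotes a subgradient. An *interval* $J$ is a set of consecutive rounds, and $J^-$ is $J$ without its last round.

## 2. Problem Formulation

### 2.1. Graph Theory

Agents $1,\dots,N$ communicate over an arbitrary sequence of digraphs $\mathcal G_t$. A *time-respecting path* uses its edges in strictly increasing rounds. If the first edge is used in round $t$ and the last in round $t'$, the path *spans* $t'-t+1$ rounds. An interval *floods* if it contains a time-respecting path from each agent to each other agent.

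On a fixed digraph of diameter $D$, any $D$ consecutive rounds flood. On the $B$-strongly connected sequences of [12], any $(N-1)B$ consecutive rounds flood.

### 2.2. DOO with LTC

Let $g_1,\dots,g_q$ be the constraints. Put $g=\max_s g_s$, $\mathcal X_\gamma=\{x\in\mathbf R^d: g(x)\le-\gamma\}$ and $\mathcal X=\mathcal X_0$. Agent $i$ *holds* a nonempty set $S_i$ of constraint indices, and every index is held by someone. The setting of [12] is $S_i=\{1,\dots,q\}$. We say that the constraints are *private* if each agent holds an index that no other agent holds.

In round $t$, agent $i$ does the following.

1. It plays $x_i(t)\in\mathbf R^d$ and receives its loss $f_{i,t}$.
2. It queries one point and learns the value and a subgradient of $g_s$ there, for each $s\in S_i$. The returned subgradient is a fixed function of $s$ and the point.
3. It sends arbitrary messages along $\mathcal G_t$.

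The regret and the strict LTC are

$$\mathrm{Reg}(i,T)=\sum_{t=1}^T\sum_{j=1}^N f_{j,t}(x_i(t))-\min_{x\in\mathcal X}\sum_{t=1}^T\sum_{j=1}^N f_{j,t}(x),$$

$$\sum_{t=1}^T\sum_{i=1}^N g(x_i(t))\le 0. \tag{1}$$

Condition (1) is the one that the algorithms of [12] are designed to enforce. It implies the same inequality for each $g_s$.

**Assumption 1.** *All $f_{i,t}$ and $g_s$ are convex and $G$-Lipschitz on $\mathbf R^d$, and $\|x\|\le R$ on $\mathcal X$.*

**Assumption 2.** *$g(0)\le-2\sigma R$ for some $\sigma>0$. We write $\kappa=G/\sigma$.*

These assumptions force $\kappa\ge 2$. They also imply the gradient condition of [2] and [12, Assumption 4] with the same $\sigma$, as the next proof shows.

**Lemma 1.** *For $0\le\gamma\le\sigma R$ and all $x$, we have $\operatorname{dist}(x,\mathcal X_\gamma)\le[g(x)+\gamma]_+/\sigma$.*

**Proof.** Let $x\notin\mathcal X_\gamma$ and $x'=\mathcal P_{\mathcal X_\gamma}(x)$. By Slater's condition, $g(x')=-\gamma$ and $x-x'$ is a positive multiple of some $p\in\partial g(x')$. Since $R\|p\|\ge\langle p,x'\rangle\ge g(x')-g(0)\ge\sigma R$, we have $\|p\|\ge\sigma$. Hence $g(x)+\gamma\ge\langle p,x-x'\rangle\ge\sigma\|x-x'\|$. □

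Fix the graphs and the sets $S_i$. The *minimax regret* is

$$\mathrm{Reg}^\star(T)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \max_i\mathrm{Reg}(i,T).$$

The instances are those satisfying Assumptions 1 and 2. The infimum is over deterministic algorithms that satisfy (1) on every instance. They may know $T,G,R,\sigma$, the sets $S_i$ and the graphs.

### 2.3. Offline Feasibility Time

Put $\varepsilon=128/\kappa$. An *offline instance* consists of convex 1-Lipschitz functions $\phi_1,\dots,\phi_q$ with fixed subgradient selections, such that $\max_s\phi_s(w^\star)\le0$ for some $w^\star$ in the unit ball.

In a *protocol on an interval* $I$, the agents start with no information about the instance. They perform steps 2 and 3 during $I$, with queries in the unit ball. An observer who sees all queries and answers then outputs a point $w$ in the unit ball. The protocol *succeeds* if $\max_s\phi_s(w)\le\varepsilon$. Randomized protocols use a public seed. Protocols and algorithms are extended arbitrarily to transcripts that no valid instance produces.

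- $I$ is *solvable* if, in every dimension, some deterministic protocol succeeds on all instances.
- $I$ is *strongly hard* if, for each $\delta>0$, there is a dimension in which every randomized protocol succeeds with probability at most $\delta$ on some instance.

A strongly hard interval is not solvable. Let $C_t$ be the least length of a solvable interval starting at round $t$. Let $\tau_t$ be the least length of a nonempty flooding interval starting at $t$. Both are capped at $T-t+1$. Neither quantity involves losses or regret.

## 3. Main Results

By rescaling, we take $G=R=1$ in all algorithms, lemmas and proofs below. Then $\sigma=1/\kappa$.

### 3.1. $\mathcal O(\sqrt{\kappa(\kappa+\tau)T})$ Regret with no Constraint Violation

Algorithm 1 adds momentum to the Polyak feasibility steps of [4]. Its update (3) follows the offline accelerated Polyak minorant method of Deng, Lan and Lin [15]. Two changes make that method work online. First, $z_k$ is pulled toward $\bar x_k$, which keeps the iteration stable under adversarial loss gradients. Second, each agent smooths its own constraints by playing points close to a common center. Local steps between communications are used offline in [16,17].

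The parameters are

$$m=\lceil128\kappa\rceil,\quad L=m+\tau,\quad \alpha=\frac1{4\kappa},\quad \mu=\frac12\sqrt{\frac L{\kappa T}},\quad \eta=\frac{\mu}{4L},\quad \gamma=4\mu .$$

Let $\psi_i=\max_{s\in S_i}g_s+\gamma$, and let $\psi_i^\mu(y)=\min_w\{\psi_i(w)+\|w-y\|^2/(2\mu)\}$ be its Moreau envelope. The envelope is convex, has a $1/\mu$-Lipschitz gradient, and satisfies $\psi_i-\mu/2\le\psi_i^\mu\le\psi_i$.

Time is divided into epochs of $L$ rounds. Let $F_k$ be the sum of $\frac1N\sum_i\nabla f_{i,t}(x_i(t))$ over epoch $k$, with $F_{-1}=F_0=0$. Then $\|F_k\|\le L$.

---

**Algorithm 1** LTC-DOO with Accelerated Feasibility Steps

If $T<4\kappa L$, always play $0$. Otherwise set $\bar x_1=z_1=0$. In epoch $k=1,2,\dots$, agent $i$ does the following.

1. Compute
$$v_k=(1-\alpha)z_k+\alpha\bar x_k-\eta F_{k-2},\qquad y_k=(1-\alpha)\bar x_k+\alpha v_k. \tag{2}$$
2. Start from the affine function $\ell_0=0$, and write $p_l$ for the slope of $\ell_l$. In round $l=1,\dots,m$ of the epoch, play and query $w_l=y_k-\mu p_{l-1}$. With $\theta_l=2/(l+1)$, set
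$$\ell_l=(1-\theta_l)\ell_{l-1}+\theta_l\big(\psi_i(w_l)+\langle\nabla\psi_i(w_l),\cdot-w_l\rangle\big).$$
3. Put $c_{i,k}=\ell_m-\mu\|p_m\|^2/2$. For $\tau$ rounds, play $y_k$ and flood $c_{i,k}$ together with the local part of $F_{k-1}$.
4. With $\mathcal H_k=\{x: c_{j,k}(x)\le0\text{ for all }j\}$, compute
$$z_{k+1}=\mathcal P_{\mathcal H_k}(v_k),\qquad \bar x_{k+1}=(1-\alpha)\bar x_k+\alpha z_{k+1}. \tag{3}$$

---

All agents hold the same $v_k,y_k,z_k,\bar x_k$. The only projection is onto an intersection of $N$ halfspaces, once per epoch. The first half of the next proof is the usual primal-dual analysis of the subgradient method [18].

**Lemma 2.** *For all $x$, we have $c_{i,k}(x)\le\psi_i^\mu(x)\le c_{i,k}(x)+\alpha\mu/2+\|x-y_k\|^2/\mu$.*

**Proof.** Let $Q_l(w)=\ell_l(w)+\|w-y_k\|^2/(2\mu)$. This quadratic is minimized at $y_k-\mu p_l$. Also $\|p_l\|\le1$ and $\|p_l-p_{l-1}\|\le2\theta_l$. Therefore

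$$\min Q_l+2\mu\theta_l^2\ge Q_l(w_l)\ge(1-\theta_l)\min Q_{l-1}+\theta_l\psi_i^\mu(y_k).$$

So $e_l=\psi_i^\mu(y_k)-\min Q_l$ satisfies $l(l+1)e_l\le(l-1)l\,e_{l-1}+8\mu$. This gives $e_m\le8\mu/(m+1)\le\alpha\mu/4$.

The function $c_{i,k}$ is the Moreau envelope of $\ell_m\le\psi_i$. Hence $\omega=\psi_i^\mu-c_{i,k}$ is nonnegative, and $\omega(y_k)=e_m$. Since $\nabla\omega$ is $1/\mu$-Lipschitz, $\|\nabla\omega(y_k)\|^2\le2e_m/\mu$. Smoothness and Young's inequality then give $\omega(x)\le2e_m+\|x-y_k\|^2/\mu$. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that any $\tau$ consecutive rounds flood. Then Algorithm 1 satisfies $g(x_i(t))\le0$ for all $i,t$, and*

$$\mathrm{Reg}(i,T)\le14\,NGR\sqrt{\kappa\,(\lceil128\kappa\rceil+\tau)\,T}\qquad\text{for all }i.$$

**Proof.** If $T<4\kappa L$, the regret is at most $NT\le2N\sqrt{\kappa LT}$. Otherwise $\gamma\le\sigma$, so Lemma 1 applies and $0\in\mathcal X_\gamma$. Let $K=\lceil T/L\rceil$. For the analysis, continue the recursion with zero losses through epoch $K+2$.

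*Feasibility.* Write $\Psi=\max_i\psi_i^\mu$ and $\varrho=\operatorname{dist}(\cdot,\mathcal X_\gamma)$. We show by induction that

$$E_k:=[\Psi(\bar x_k)]_++\frac{\alpha^2}{\mu}\varrho(z_k)^2\le\mu. \tag{4}$$

Clearly $E_1=0$. We have $\bar x_{k+1}-y_k=\alpha(z_{k+1}-v_k)$ and $c_{i,k}(z_{k+1})\le0$. Since $c_{i,k}$ is affine, Lemma 2 gives

$$[\Psi(\bar x_{k+1})]_+\le(1-\alpha)[\Psi(\bar x_k)]_++\frac{\alpha\mu}2+\frac{\alpha^2}\mu\|z_{k+1}-v_k\|^2. \tag{5}$$

Since $\mathcal X_\gamma\subseteq\mathcal H_k$,

$$\varrho(z_{k+1})^2+\|z_{k+1}-v_k\|^2\le\varrho(v_k)^2. \tag{6}$$

By (4), $g(\bar x_k)+\gamma\le3\mu/2$. Lemma 1 then gives $\alpha\varrho(\bar x_k)+\eta L\le5\mu/8$. By (2) and the convexity of $\varrho$,

$$\alpha\varrho(v_k)\le(1-\alpha)\,\alpha\varrho(z_k)+\alpha\cdot\frac{5\mu}8. \tag{7}$$

Convexity of the square yields $\frac{\alpha^2}\mu\varrho(v_k)^2\le(1-\alpha)\frac{\alpha^2}\mu\varrho(z_k)^2+\frac{\alpha\mu}2$. Combining this with (5) and (6), we get $E_{k+1}\le(1-\alpha)E_k+\alpha\mu\le\mu$. This proves (4).

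By (4), (6) and (7), $\|\bar x_{k+1}-y_k\|\le\alpha\varrho(v_k)\le\mu$. Each point $x$ played in epoch $k$ is within $\mu$ of $y_k$, hence within $2\mu$ of $\bar x_{k+1}$. Thus $g(x)\le-\gamma+3\mu/2+2\mu<0$.

*Regret.* Let $u$ be the projection of the optimal comparator onto $\mathcal X_\gamma$. By Lemma 1, the two points are within $4\kappa\mu$ of each other. Decisions in the same round differ by at most $2\mu$. Convexity and the Lipschitz bound therefore give

$$\frac{\mathrm{Reg}(i,T)}N\le\sum_{k=1}^K\langle F_k,\bar x_{k+1}-u\rangle+4\mu T+4\kappa\mu T. \tag{8}$$

Put $\Phi_k=(1-\alpha)\|z_k-u\|^2+\|\bar x_k-u\|^2$, $\Delta_k=\|z_k-\bar x_k\|$ and $\tilde z_k=(1-\alpha)z_k+\alpha\bar x_k$. By (3),

$$\Phi_{k+1}\le\|v_k-u\|^2+(1-\alpha)\|\bar x_k-u\|^2.$$

Expanding $v_k=\tilde z_k-\eta F_{k-2}$ gives

$$\Phi_{k+1}\le\Phi_k-\alpha(1-\alpha)\Delta_k^2-2\eta\langle F_{k-2},\tilde z_k-u\rangle+\eta^2\|F_{k-2}\|^2.$$

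In particular $\Phi_3\le\Phi_1\le2$. The point $\tilde z_k$ lies on the segment from $\bar x_{k-1}$ to $z_k$, which has length $\Delta_k/(1-\alpha)$. Replacing $\tilde z_k$ by $\bar x_{k-1}$ and maximizing over $\Delta_k$, we obtain for $k\ge3$

$$\langle F_{k-2},\bar x_{k-1}-u\rangle\le\frac{\Phi_k-\Phi_{k+1}}{2\eta}+\frac{\eta L^2}2+\frac{\eta L^2}{2\alpha(1-\alpha)^3}\le\frac{\Phi_k-\Phi_{k+1}}{2\eta}+2\kappa\mu L.$$

Sum over $k=3,\dots,K+2$ and use $KL\le2T$. The right side of (8) is then at most $4L/\mu+12\kappa\mu T=14\sqrt{\kappa LT}$. □

**Remark 1.** *For (1) alone, the Slater point need not be known. Suppose that $\min g\le-\gamma_0$ for a known $\gamma_0>0$. The projected subgradient method on the unit ball, with one flood per step, finds $x^\circ$ with $g(x^\circ)\le-\gamma_0/2$ in $\mathcal O(\tau/\gamma_0^2)$ rounds. In these rounds $g\le2$, so playing $x^\circ$ for $\lceil4/\gamma_0\rceil$ times as long cancels the violation. Algorithm 1 can then be centered at $x^\circ$. The extra regret does not depend on $T$, so the rate $T^{2/3}$ of [12] improves to $\sqrt T$ for all large $T$.*

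### 3.2. Minimax Regret on Every Graph Sequence

From now on $\kappa\ge2^{10}$, so $\varepsilon\le1/8$. We need four lemmas. The first is combinatorial, the next two are the reductions, and the last supplies hard intervals.

Consider a property of intervals that passes to larger intervals, such as being solvable or flooding. Let $K_t$ be the least length of a nonempty interval that starts at $t$ and has the property, capped at $T-t+1$. The *greedy partition* $J_1,J_2,\dots$ of $\{1,\dots,T\}$ gives the part starting at $t$ the length $K_t$. Every part except possibly the last has the property, and no nonempty $J_j^-$ has it.

**Lemma 3.** $\frac12\sum_j|J_j|^2\le\sum_tK_t\le2\sum_j|J_j|^2$.

**Proof.** The endpoint $t+K_t-1$ is nondecreasing in $t$. So for $t\in J_j$, the number $K_t$ is at least the number of rounds of $J_j$ from $t$ on. It is also at most $|J_j|+|J_{j+1}|$, where a missing part has length $0$. Sum over $t$. □

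The next lemma turns an arbitrary offline protocol into a substitute for projection. It uses the classical fact that a deterministic first-order method cannot distinguish a function from its cutting-plane model. A related idea underlies accuracy certificates [19].

**Lemma 4.** *Suppose that all agents know $y$ and $\rho>0$ with $\operatorname{dist}(y,\mathcal X)\le\rho$. Within $3\cdot258^2$ consecutive intervals, each solvable and flooding, they can compute common points $z$ and $x\in\mathcal X$ such that*

$$\|z-u\|\le\|y-u\|\ \ \text{for all }u\in\mathcal X,\qquad\operatorname{dist}(z,\mathcal X)\le\rho/2,\qquad\|x-z\|\le\rho/2.$$

*In particular, $\|z-y\|\le2\rho$.*

**Proof.** Let $r=\rho/258$ and start with $z=y$. A *probe* at $z$ takes three intervals.

1. Run the offline protocol on $\phi_s(w)=g_s(z+rw)/r$. These functions need not have a feasible point in the unit ball.
2. Flood the transcript. Every agent computes the observer's output $\hat w$ and the point $\hat x=z+r\hat w$.
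3. Every agent queries $\hat x$, and the answers are flooded.

Let $\hat g_s\le g_s$ be the maximum of the linearizations of $g_s$ collected in the probe. Let $z'$ be the projection of $z$ onto $\{\max_s\hat g_s\le0\}$, a set that contains $\mathcal X$.

If $\|z'-z\|>r$, replace $z$ by $z'$ and probe again. This lowers $\|z-u\|^2$ by more than $r^2$ for every $u\in\mathcal X$. It therefore happens fewer than $258^2$ times.

If $\|z'-z\|\le r$, stop. The functions $\hat\phi_s(w)=\hat g_s(z+rw)/r$ now form a valid offline instance, with feasible point $(z'-z)/r$. Wherever $\phi_s$ was evaluated, $\hat\phi_s$ has the same value and admits the same subgradient. So the protocol has the same run on this instance, and it must succeed. Every constraint was evaluated at $\hat x$, so

$$g(\hat x)=\max_s\hat g_s(\hat x)\le\varepsilon r=128\sigma r.$$

Lemma 1 gives $\operatorname{dist}(z,\mathcal X)\le129r=\rho/2$.

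Finally put $x=\hat x/(1+\rho/4)$. Since $g(\hat x)\le\sigma\rho/2$ and $g(0)\le-2\sigma$, convexity gives $g(x)\le0$. Hence $\|x\|\le1$ and $\|x-z\|\le\rho/4+r\le\rho/2$. □

For the converse, we hide a fresh offline instance in each part of a partition of time. Profit in that part requires either solving the instance or violating the constraint. A slack coordinate makes the repayment of any violation cost at least as much as the profit.

**Lemma 5.** *Let $J_1,\dots,J_n$ be consecutive intervals that partition $\{1,\dots,T\}$. Put $\Lambda=(\sum_j|J_j|^2)^{1/2}$ and fix $\delta\in(0,1)$. Consider either deterministic algorithms, with no $J_j^-$ solvable, or randomized algorithms, with every $J_j^-$ strongly hard. There is a dimension in which every such algorithm has an instance, satisfying Assumptions 1 and 2, on which*

$$\frac1N\sum_i\mathrm{Reg}(i,T)+\frac\kappa8\sum_{t,i}g(x_i(t))\ge\frac{N\Lambda}8 \tag{9}$$

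*with probability at least $1-\delta$. The losses are linear, fixed in advance, and equal for all agents. If the hard offline instances have $\phi_s=0$ for $s\notin\{s_1,s_2\}$, then (9) also holds with $(g_{s_1}+g_{s_2})/2$ in place of $g$.*

**Proof.** *Step 1: homogenization.* Take an offline instance and put $\phi_s^+=[\phi_s]_+$. For a scalar $a$ and a vector $w$, let $b=\max\{a,\|w\|\}$. Let $U(a,w)=w/b$, with $U=0$ if $b=0$. Define

$$h_s(a,w)=b\,\phi_s^+(U(a,w))+b-a\ \ge0.$$

For $\|u\|\le1$ and $p\in\partial\phi_s^+(u)$, put $c(u,p)=1+\phi_s^+(u)-\langle p,u\rangle$. Then $0\le c(u,p)\le1+\phi_s^+(0)\le2$. The subgradient inequality gives

$$h_s(a,w)=\max_{u,p}\big\{c(u,p)\max\{a,\|w\|\}+\langle p,w\rangle-a\big\},$$

and the maximum is attained at $u=U(a,w)$. Hence $h_s$ is convex and 4-Lipschitz. One query to $\phi_s$ at $U(a,w)$ yields its value and a subgradient. Moreover $h_s(a,aw^\star)=0$ for $a\ge0$, and

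$$\max_s\phi_s(U(a,w))>\varepsilon\quad\Longrightarrow\quad\max_sh_s(a,w)\ge\varepsilon a. \tag{10}$$

*Step 2: the online instance.* Put $\nu=\varepsilon/(8T)$, $\delta'=\delta/(2T)$ and $M=\lceil64NT/(\nu^2\delta')\rceil$. Choose a dimension $d_j$ in which every protocol of the relevant type on $J_j^-$ succeeds with probability at most $\delta'$ on some instance.

The online variable $x$ has one slack coordinate $\zeta$ and, for each $j$, $M$ disjoint groups of $1+d_j$ coordinates. For each $j$, Step 3 selects one of these groups, written $(a_j,w_j)$. It also selects an offline instance, with feasible point $w_j^\star$ and homogenizations $h_{j,s}$. Define

$$g_s^{(j)}(x)=\max\Big\{\|x\|-1,\ \ -\sigma(4\zeta+2),\ \ \frac{h_{k,s}(a_k,w_k)-\nu}{16}-\sigma(4\zeta+2)\ \ (k=1,\dots,j)\Big\}.$$

The oracle returns a subgradient of the first active term in this list. The final instance is

$$g_s=g_s^{(n)},\qquad f_{i,t}(x)=\tfrac12(\zeta-a_j)\quad\text{for }t\in J_j.$$

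All these functions are convex and 1-Lipschitz. The feasible set lies in the unit ball, and $g(0)=-2\sigma$.

Say that a query $x$ *touches* a group if $\|x\|\le2$ and its component in that group has norm greater than $\nu/4$. A query touches at most $64/\nu^2$ groups. If it does not touch the $j$-th selected group, then $g_s^{(j)}$ and $g_s^{(j-1)}$ give the same answer. Indeed, for $\|x\|>2$ the new term is at most $\|x\|/2<\|x\|-1$. Otherwise $h_{j,s}\le\nu$, so the new term is at most the second term.

*Step 3: the selections.* Let *run $j$* be the execution of the algorithm with constraints $g^{(j)}_s$ through the end of $J_j$. All runs use the same seed, and run $0$ is empty.

Suppose that the selections before $j$ have been made. Run $j-1$ has at most $NT$ queries. So one of the $M$ groups reserved for $j$ is touched in that run with probability at most $\delta'$. Select this group.

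We now define a protocol on $J_j^-$ for an arbitrary offline instance in dimension $d_j$. Each agent first computes run $j-1$ from the seed, which requires no knowledge of that instance. From the resulting states, the agents continue the online algorithm on $J_j^-$, with $g_s^{(j)}$ built from the given instance. By Step 1, each online query costs one offline query.

Decisions precede queries in each round, so the observer can compute all decisions in the whole of $J_j$. It averages their $(a_j,w_j)$ components over agents and rounds, obtains $(\bar a_j,\bar w_j)$, and outputs $U(\bar a_j,\bar w_j)$. This protocol is deterministic if the algorithm is. Select an instance on which it succeeds with probability at most $\delta'$.

With probability at least $1-2n\delta'\ge1-\delta$, the following holds for every $j$: run $j-1$ does not touch the $j$-th selected group, and the $j$-th protocol fails. On this event each run extends the previous one, and the $j$-th protocol reproduces the true decisions in $J_j$. Write $h_j=\max_sh_{j,s}$. Jensen's inequality and (10) give

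$$\sum_{t\in J_j}\sum_i\big(h_j/\varepsilon-a_j\big)(x_i(t))\ge0\qquad\text{for every }j. \tag{11}$$

*Step 4: the regret.* Consider the point with $\zeta=-1/2$, $a_j=|J_j|/(2\Lambda)$, $w_j=a_jw_j^\star$, and all other coordinates zero. Its squared norm is at most $3/4$, and it is feasible. Comparison with this point gives

$$\frac1N\sum_i\mathrm{Reg}(i,T)\ge\frac12\sum_j\sum_{t\in J_j}\sum_i\big(\zeta+\tfrac12-a_j\big)(x_i(t))+\frac{N\Lambda}4. \tag{12}$$

Let $\tilde g$ be $g$, or $(g_{s_1}+g_{s_2})/2$ in the two-index case. In that case $h_j\le h_{j,s_1}+h_{j,s_2}$. So in both cases $\tilde g\ge h_j/32-\nu/16-4\sigma(\zeta+\frac12)$, that is,

$$\zeta+\tfrac12+\tfrac\kappa4\tilde g\ge(h_j-2\nu)/\varepsilon.$$

Insert this in (12) and use (11). The left side of (9), with $\tilde g$, is at least $N\Lambda/4-NT\nu/\varepsilon$. Since $\Lambda\ge1$, this is at least $N\Lambda/8$. □

The instances in the last lemma adapt Nemirovski's function [20] and the alternating chains of [17,21,22].

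**Lemma 6.** *An interval $I$, possibly empty, is strongly hard in each of the following cases.*

(a) *$|I|+1<\varepsilon^{-2}$.*

(b) *Distinct agents $i_1,i_2$ are the sole holders of $s_1,s_2$, respectively. Every time-respecting path from $i_1$ to $i_2$ inside $I$ spans at least $D$ rounds, and $|I|\le kD$ for an integer $1\le k<1/(4\varepsilon)$.*

*In case (a) only one function, of any prescribed index, is nonzero. In case (b) only $\phi_{s_1}$ and $\phi_{s_2}$ are nonzero.*

**Proof.** In a large dimension $d'$, draw distinct coordinates $\pi_1,\dots,\pi_n$ uniformly at random. Write $u_l=w_{\pi_l}$ and $u_0=n^{-1/2}$, and let $\beta>0$ be small.

In case (a), take $n=|I|+1$ and

$$\phi(w)=\max_{1\le l\le n}\{n^{-1/2}-u_l-2l\beta\}.$$

The oracle uses the first active term. In case (b), take $n=2k$ and

$$\phi_{s_1}=\frac1{\sqrt n}\sum_{l\text{ odd}}[u_{l-1}-u_l-2\beta]_+,\qquad\phi_{s_2}=\frac1{\sqrt n}\sum_{l\text{ even}}[u_{l-1}-u_l-2\beta]_+,$$

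where $1\le l\le n$. The oracle sums the gradients of the positive terms. Terms of equal parity involve disjoint coordinates, so all these functions are 1-Lipschitz. The unit vector with $u_1=\dots=u_n=n^{-1/2}$ is feasible.

Give each agent a *level*, initially $0$. A query raises an agent's level from $l$ to $l+1$ if the agent holds term $l+1$. A message raises the receiver's level to the sender's, if that is higher. Levels depend only on the graphs and the sets $S_i$.

No level reaches $n$. In case (a), the highest level rises by at most one per round. In case (b), each rise of the highest level from an odd to an even value requires a path from $i_1$ to $i_2$. Such a rise comes at least $D$ rounds after the previous rise, so level $2k$ needs $|I|\ge kD+1$.

Consider the truncated run in which a query made at level $l$ is answered using only terms $1,\dots,l+1$. By induction, the state of an agent at level $l$ is a function of the seed and $\pi_1,\dots,\pi_l$. The output is a function of the seed and $\pi_1,\dots,\pi_{n-1}$.

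A vector in the unit ball has at most $\beta^{-2}$ entries of magnitude at least $\beta$. So, except with probability at most $(N|I|+1)n\beta^{-2}/(d'-n)$, two things hold. Every query made at level $l$ has $|u_j|<\beta$ for all $j>l$, and the output has $|u_n|<\beta$. On this event the omitted terms are inactive, and the truncated run is the true run.

At the output we then have $\phi\ge n^{-1/2}-(2n+1)\beta$ in case (a). In case (b), telescoping gives

$$\max\{\phi_{s_1},\phi_{s_2}\}\ge\frac{n^{-1/2}-(2n+1)\beta}{2\sqrt n}.$$

Both bounds exceed $\varepsilon$ for small $\beta$. Take $d'$ large, and fix $\pi$ by averaging. □

**Theorem 2.** *Let $\kappa\ge2^{10}$. There is an absolute constant $c_1$ such that, for every graph sequence, all sets $S_i$ and every $T$,*

$$\frac{NGR}{12}\sqrt{\sum_{t=1}^TC_t}\ \le\ \mathrm{Reg}^\star(T)\ \le\ c_1NGR\sqrt{\sum_{t=1}^T\max\{C_t,\tau_t\}}.$$

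*The upper bound is attained with $g(x_i(t))\le0$ for all $i,t$. If the constraints are private, then $\tau_t\le C_t$, and hence*

$$\mathrm{Reg}^\star(T)=\Theta\Big(NGR\sqrt{C_1+\dots+C_T}\Big).$$

**Proof.** *Lower bound.* Take the greedy partition for solvability. No $J_j^-$ is solvable, the empty case being covered by Lemma 6(a). By Lemma 5 and (1), some agent has regret at least $N\Lambda/8$. By Lemma 3, $\Lambda^2\ge\frac12\sum_tC_t$.

*Upper bound.* Take the greedy partition for the property of being both solvable and flooding. Group its parts into stages of $H=1+3\cdot258^2$ parts each, the last stage possibly being shorter. Let $L_j$ be the length of stage $j$, and put $\Gamma=(\sum_jL_j^2)^{1/2}$. By Cauchy–Schwarz and Lemma 3,

$$\Gamma^2\le2H\sum_t\max\{C_t,\tau_t\}.$$

In stage $j$ all agents play a common point $\bar x_j$. Let $F_j$ be the sum of $\frac1N\sum_i\nabla f_{i,t}(\bar x_j)$ over that stage. Set $\eta=1/(4\Gamma)$, $\bar x_1=\bar x_2=z_1=0$ and $\rho_1=0$.

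In stage $j\ge2$, the first part is used to flood the local parts of $F_{j-1}$. The agents then put

$$y_j=z_{j-1}-\eta F_{j-1},\qquad\rho_j=\rho_{j-1}/2+\eta L_{j-1}.$$

They apply Lemma 4 to $(y_j,\rho_j)$ and obtain $z_j$ and $\bar x_{j+1}\in\mathcal X$. Its hypothesis $\operatorname{dist}(y_j,\mathcal X)\le\rho_j$ holds by induction. Nothing needs to be computed in the last stage, and there we define $z_j=\mathcal P_{\mathcal X}(y_j)$ for the analysis.

For $u\in\mathcal X$ we have $\|z_{j+1}-u\|\le\|z_j-\eta F_j-u\|$. The usual telescoping gives

$$\sum_j\langle F_j,z_j-u\rangle\le\frac1{2\eta}+\frac{\eta\Gamma^2}2.$$

For $j\ge2$ we also have $\|\bar x_j-z_j\|\le\rho_{j-1}/2+\eta L_{j-1}+2\rho_j=3\rho_j$. The recursion for $\rho_j$ and the triangle inequality give $(\sum_j\rho_j^2)^{1/2}\le2\eta\Gamma$. Hence $\sum_j\langle F_j,\bar x_j-z_j\rangle\le6\eta\Gamma^2$. Altogether $\mathrm{Reg}(i,T)\le4N\Gamma$.

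*Private constraints.* If a nonempty interval $I$ does not flood, it contains no path from some $i_1$ to some $i_2$. Lemma 6(b), with $D=|I|$ and $k=1$, shows that $I$ is not solvable. Thus $\tau_t\le C_t$. □

**Remark 2.** *The lower bound allows violations to be offset across rounds and agents, whereas the upper bound commits none. With private constraints, relaxing per-round feasibility to (1) therefore lowers the minimax regret by at most a constant factor, on every graph sequence.*

### 3.3. $\Omega(\sqrt{\kappa(\kappa+D)T})$ Regret for Randomized Algorithms

The next result allows randomization, and it imposes the LTC only on each $g_s$ separately.

**Theorem 3.** *Let $\kappa\ge2^{10}$. Suppose that two agents each hold a constraint that nobody else holds. Suppose also that every time-respecting path from the first to the second spans at least $D$ rounds. For every $T$ and $\delta\in(0,1)$ there is a dimension with the following property. Every randomized algorithm has an instance satisfying Assumptions 1 and 2 on which, with probability at least $1-\delta$, either $\sum_{t,i}g_s(x_i(t))>0$ for some $s$, or*

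$$\max_i\mathrm{Reg}(i,T)\ge c_2NGR\min\Big\{T,\sqrt{\kappa(\kappa+D)T}\Big\}.$$

*Here $c_2>0$ is an absolute constant. The losses are linear, fixed in advance, and equal for all agents.*

**Proof.** Put $L=\max\{\lfloor\varepsilon^{-2}/2\rfloor,\ D\lfloor1/(8\varepsilon)\rfloor\}$. Since $\varepsilon=128/\kappa\le1/8$, we have $L=\Omega(\kappa(\kappa+D))$. By Lemma 6, every interval shorter than $L$ is strongly hard, using only the two given indices $s_1,s_2$.

Partition the horizon into intervals of length $L$, the last possibly shorter. Then $\Lambda^2\ge T\min\{L,T\}/2$. Apply (9) with $(g_{s_1}+g_{s_2})/2$. If neither constraint has a positive cumulative value, some agent has regret at least $N\Lambda/8$. □

## 4. Examples

We evaluate the theorems on four networks, with $\kappa\ge2^{10}$ and $N\ge2$.

**Fixed digraphs.** Let the constraints be private, and let the digraph be strongly connected with diameter $D$. Theorems 1 and 3 give

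$$\mathrm{Reg}^\star(T)=\Theta\Big(NGR\min\big\{T,\sqrt{\kappa(\kappa+D)T}\big\}\Big). \tag{13}$$

So Algorithm 1 is optimal on each such graph. Queries away from the played points do not improve the rate.

**$B$-strongly connected sequences.** Theorem 1 applies with $\tau=(N-1)B$. Conversely, take an undirected path with $N\ge3$ whose edges are present only in every $B$-th round. Crossing it spans at least $(N-2)B+1\ge NB/3$ rounds. With private constraints, the worst case over the graph class of [12] is therefore (13) with $D=NB$.

**Shared constraints.** If every agent holds all constraints, the subgradient method gives $C_t\le\lceil\varepsilon^{-2}\rceil$. On a fixed digraph, Theorem 2 then gives regret $\mathcal O(NGR\sqrt{(\kappa^2+D)T})$. For $D\ge\kappa^2$ and $T\ge\kappa D$, comparison with (13) shows that keeping the constraints private costs a factor $\Omega(\sqrt\kappa)$.

**One outage.** Return to the first example, and let $K$ be the least length of a solvable interval on that graph. Then $\sum_tC_t\ge T\min\{K,T\}/2$ for every $T$. Theorems 1 and 2 therefore force $K=\mathcal O(\kappa(\kappa+D))$.

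Now let all links fail during $W$ consecutive rounds of the horizon, known in advance. Then $C_t\le K$, except in at most $K+W$ rounds, where $C_t\le2K+W$. Also $\sum_t\tau_t\ge W^2/2$. For $T\ge\kappa(\kappa+D)$, Theorems 2 and 3 give

$$\mathrm{Reg}^\star(T)=\Theta\Big(NGR\big(\sqrt{\kappa(\kappa+D)T}+W\big)\Big).$$

The outage has an additive cost, which a bound in terms of a uniform connectivity window does not show.

## 5. Conclusions

We addressed the lower-bound question of [12] under first-order access to the constraints. For private constraints, a known Slater point and $\kappa\ge2^{10}$, the deterministic minimax regret on any known graph sequence is of order $NGR$ times the square root of the total offline feasibility time. On fixed strongly connected digraphs the rate is (13). It also holds for randomized algorithms, and an explicit method attains it without ever violating a constraint.

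Three questions remain. The lower bounds use a large dimension, and [6] suggests that the dependence on $\kappa$ is milder in small dimension. Algorithm 1 floods $\mathcal O(Nd)$ numbers per epoch, and we have not determined the optimal regret with shorter messages. Finally, Lemma 4 relies on determinism, so the randomized analogue of Theorem 2 on arbitrary graph sequences is open.
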